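# A proximal alternating hard thresholding method for $l_0$ minimization, with a linear rate set by the dynamic range instead of the condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal alternating iterative hard thresholding (PAIHT) method for the tight frame $l_0$ model was shown by Yang, Shen and Liu to converge at the rate $\mathcal O(1/\sqrt k)$ when the blur operator is injective. Linear rates are known for such methods, but they degenerate with the conditioning of the problem. We add restarted extrapolation and an exact line search to the PAIHT method with a constant proximal parameter. For every blur operator, singular or not, the new iterates converge to a local minimizer, and their error bound eventually halves every $\mathcal O(r^{3/2}\sqrt{\log(2rs)})$ deconvolution steps. Here $s$ is the sparsity of the limit and $r$ is its dynamic range relative to the threshold. No eigenvalue enters this rate. For a randomized variant we also bound, with high probability, the time at which the linear convergence begins, in terms of the parameters, the initial objective value and the dynamic range of the iterates. Finally, a worst-case construction in high dimension shows that no deterministic method based on deconvolution steps improves the exponent by more than a constant factor.

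**Keywords:** Sparse approximation; Alternating minimization; Hard thresholding; Tight wavelet frame; Linear convergence; Lower complexity bound

## 1. Introduction

A blurred and noisy digital image, written as a vector, has the form $b=\mathcal A\hat x+\text{noise}$, where $\mathcal A\in\mathbb R^{m\times n}$ is known and $\hat x$ is to be recovered. Let $\mathcal D\in\mathbb R^{n\times d}$ be a tight frame, that is, $\mathcal D\mathcal D^\top=\mathcal I$, and let $\|y\|_0$ count the nonzero entries of $y$. We are concerned with the restoration model

$$
\min_{x,y}\ \Psi_0(x,y):=\frac12\|\mathcal Ax-b\|^2+\lambda\|y\|_0+\frac\eta2\|\mathcal D^\top x-y\|^2,\qquad \lambda,\eta>0. \tag{1.1}
$$

Related wavelet frame models are treated in [2,3]. Yang, Shen and Liu [1] solve (1.1) by the *proximal alternating iterative hard thresholding* (PAIHT) method

$$
\begin{cases}
x^{k+1}=\operatorname{argmin}_x\Psi_0(x,y^k),\\
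y^{k+1}\in\operatorname{argmin}_y\Psi_0(x^{k+1},y)+\frac{d_k}2\|y-y^k\|^2.
\end{cases} \tag{1.2}
$$

Their main result [1, Theorem 3.1] assumes $\mathcal A^\top\mathcal A\succ0$. It states that the support of $y^k$ is eventually constant and that the iterates are within $\mathcal O(1/\sqrt k)$ of their limit.

Eliminating $x$ turns (1.2) into iterative hard thresholding for a convex quadratic, about which more is known. Lu [4] proves linear convergence under strong convexity. The Kurdyka–Łojasiewicz calculus of Li and Pong [5] gives local linear rates without strong convexity, and Zhang and Zhang [6] obtain a linear rate for a variable metric scheme. These rates are governed by the smallest positive eigenvalue of the Hessian or of its restriction to the final support, which can be extremely small for a blur operator. Extrapolation yields $o(1/k^2)$ for the objective values [7]. Newton and quasi-Newton schemes converge superlinearly near a solution with a nonsingular restricted Hessian [6,8,9], but their local constants, or the linear systems they solve, again involve that matrix. Conjugate gradients on a support of size $s$ terminate for any spectrum, but may take $s$ steps.

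This paper obtains a linear rate that involves no eigenvalue and depends on $s$ only logarithmically. We fix $d_k\equiv\alpha>0$ and put

$$
L=\eta+\alpha,\qquad \tau=\sqrt{2\lambda/L},\qquad r(y)=1+\frac{\|y\|_\infty}{\tau},\qquad s(y)=\max\{1,\|y\|_0\}.
$$

Thus $\tau$ is the threshold in (1.2), and we call $r(y)$ the *dynamic range* of $y$. Define

$$
\kappa(y)=40\,r(y)^3\log\big(8r(y)^2s(y)\big),\qquad T(y)=\big\lceil 2\sqrt{\kappa(y)}\,\big\rceil. \tag{1.3}
$$

Work is counted in *solves*, one solve being one deconvolution step as in the first line of (1.2). We prove three results.

- For arbitrary $\mathcal A$, $b$ and $y^0$, a modified PAIHT method identifies a support and converges to a fixed point $(x^*,y^*)$ of (1.2). Its error after $K$ solves is $\mathcal O(2^{-K/(T(y^*)+3)})$, with a prefactor that depends on the instance (Theorem 3.1).
- For a randomized variant, with high probability, the prefactor and the identification time are explicit as well. They depend on $\mathcal A$ and $b$ only through the initial objective value and the dynamic range of the iterates. The limit is a fixed point of (1.2) with $d_k\equiv2\alpha$ (Theorem 3.2).
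- For $\alpha\le\eta$ and in high dimension, the order of $T$ is optimal in the worst case among deterministic methods that access the data through solves (Theorem 4.1).

Some modification of (1.2) is unavoidable, since (1.2) can be arbitrarily slow while $r$ and $s$ stay bounded (Example 4.1).

The reason for the new rate is that slow convergence produces a direction of low curvature. Along such a direction enough coefficients can be moved below the threshold to lower the objective by $\lambda/4$, and this can happen only a bounded number of times. The qualitative precedent is Nikolova's theorem [10] that global minimizers of $l_0$ regularized least squares use linearly independent columns. Using the failure of an accelerated method as a certificate is an idea of Carmon, Duchi, Hinder and Sidford [11]. Our line search is performed on the forward–backward envelope studied in [9].

Section 2 collects notation and two basic estimates. Section 3 presents the algorithms and their convergence analysis. Section 4 contains the lower bounds, and Section 5 concludes.

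## 2. Some preliminaries

We write $S(y)$ for the support of $y$ and $\mathbb R^S$ for the space of vectors supported in $S$. The minimizer of $\Psi_0(\cdot,y)$ is

$$
x(y)=(\mathcal A^\top\mathcal A+\eta\mathcal I)^{-1}(\mathcal A^\top b+\eta\mathcal Dy).
$$

Define $F$ and $G$ by $F(y)=\Psi_0(x(y),y)=G(y)+\lambda\|y\|_0$. Then $G$ is a nonnegative convex quadratic with

$$
\nabla G(y)=\eta(y-\mathcal D^\top x(y)),\qquad M:=\nabla^2G=\eta\mathcal I-\eta^2\mathcal D^\top(\mathcal A^\top\mathcal A+\eta\mathcal I)^{-1}\mathcal D. \tag{2.1}
$$

One solve gives $G(y)$ and $\nabla G(y)$, and one more gives $Mv=\nabla G(y+v)-\nabla G(y)$. Since $\|\mathcal D\|=1$ and $G\ge0$,

$$
0\preceq M\preceq\eta\mathcal I,\qquad \|x(y)-x(y')\|\le\|y-y'\|,\qquad \|\nabla G(y)\|^2\le2\eta G(y). \tag{2.2}
$$

Let $\nabla_SG$ be the projection of $\nabla G$ onto $\mathbb R^S$, and let $M_S$ be the principal submatrix of $M$ acting on $\mathbb R^S$.

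For $z\in\mathbb R^d$ put $w=w(z)=z-\nabla G(z)/L$. Let $\mathcal P(z)$ be the set of vectors $u$ such that $u_i=w_i$ if $|w_i|>\tau$, $u_i=0$ if $|w_i|<\tau$, and $u_i\in\{0,w_i\}$ otherwise. The scheme (1.2) reads $y^{k+1}\in\mathcal P(y^k)$. The map $\mathcal P$ has a closed graph, and $y\in\mathcal P(y)$ if and only if

$$
\nabla_iG(y)=0,\ \ |y_i|\ge\tau\quad(i\in S(y)),\qquad |\nabla_iG(y)|\le L\tau\quad(i\notin S(y)). \tag{2.3}
$$

Such a fixed point minimizes $G$ on $\mathbb R^{S(y)}$, and nearby points outside this subspace pay at least an extra $\lambda$. Hence $(x(y),y)$ is a local minimizer of $\Psi_0$.

The forward–backward envelope [9] of $F$ is

$$
E(z)=G(z)+\sum_{i=1}^d\Big(\min\Big\{\frac L2w_i^2,\lambda\Big\}-\frac L2(z_i-w_i)^2\Big).
$$

Throughout, $\theta=\alpha/(4L)\in(0,1/4)$. The next lemma is a form of the usual descent estimate; compare [4].

**Lemma 2.1 (Sufficient Decrease).** *Let $z\in\mathbb R^S$ and $u\in\mathcal P(z)$. Then*

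$$
F(u)\le E(z)\le G(z)-\frac{\|\nabla_SG(z)\|^2}{2L}+\sum_{i\in S}\min\Big\{\frac L2w_i^2,\lambda\Big\}\le G(z)+\lambda|S|. \tag{2.4}
$$

*If $S(u)\ne S$, then $F(u)\le G(z)+\lambda|S|-\theta\lambda$.*

**Proof.** Since $M\preceq(L-\alpha)\mathcal I$,

$$
F(u)\le G(z)+\langle\nabla G(z),u-z\rangle+\frac{L-\alpha}2\|u-z\|^2+\lambda\|u\|_0=E(z)-\frac\alpha2\|u-z\|^2.
$$

The terms of $E$ with $i\notin S$ are nonpositive because $z_i=0$. This gives (2.4). It also shows that $G(z)+\lambda|S|-F(u)\ge\sum_i\Delta_i$, where

$$
\Delta_i=\lambda\mathbf 1_{i\in S}+\frac L2(z_i-w_i)^2-\min\Big\{\frac L2w_i^2,\lambda\Big\}+\frac\alpha2(u_i-z_i)^2\ge0.
$$

If $i\notin S$ and $u_i\neq0$, then $\Delta_i\ge\alpha\tau^2/2=4\theta\lambda$. If $i\in S$ and $u_i=0$, then $|w_i|\le\tau$, and minimizing over $z_i$ gives

$$
\Delta_i\ge\lambda-\frac L2w_i^2\Big(1-\frac\alpha{L+\alpha}\Big)\ge\frac{\lambda\alpha}{L+\alpha}\ge\theta\lambda.\qquad\square
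$$

On a fixed set $S$ we use Nesterov's extrapolation. Starting from $z_{-1}=z_0\in\mathbb R^S$, let

$$
\hat z_j=z_j+\frac j{j+2}(z_j-z_{j-1}),\qquad z_{j+1}=\hat z_j-\frac1L\nabla_SG(\hat z_j),\qquad g_j=\nabla_SG(z_j). \tag{2.5}
$$

As $\nabla G$ is affine, one solve at each $z_j$ suffices. The polynomial identity in the next proof is a case of Kindermann's formula [12, Theorem 1].

**Lemma 2.2 (Residual Polynomials).** *There are polynomials $Q_j$ of degree $j$ such that, for $0\le t\le1$,*

$$
|Q_j(t)|\le1,\qquad tQ_j(t)^2\le(j+1)^{-2},\qquad |1-Q_j(t)|\le2j^2t, \tag{2.6}
$$

*and $z_j-\bar z=Q_j(M_S/L)(z_0-\bar z)$ for every minimizer $\bar z$ of $G$ on $\mathbb R^S$. Consequently,*

$$
g_j=Q_j(M_S/L)g_0,\quad G(z_j)\le G(z_0),\quad z_j-z_0\in\operatorname{range}M_S,\quad \|z_j-z_0\|\le\frac{2j^2}L\|g_0\|. \tag{2.7}
$$

**Proof.** A minimizer $\bar z$ exists because $G$ is a convex quadratic that is bounded below. On $\mathbb R^S$ we have $\nabla_SG(z)=M_S(z-\bar z)$. Hence the representation holds with $Q_0=1$, $Q_1=1-t$ and

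$$
Q_{j+1}=(1-t)\Big(\frac{2j+2}{j+2}Q_j-\frac j{j+2}Q_{j-1}\Big).
$$

By induction, $Q_j(0)=1$ and

$$
Q_j(\sin^2\omega)=\cos^j\omega\,\frac{\sin((j+1)\omega)}{(j+1)\sin\omega},\qquad 0<\omega\le\frac\pi2.
$$

This gives the first two bounds in (2.6). By Markov's inequality, a polynomial of degree $j$ bounded by $1$ on $[0,1]$ has derivative bounded by $2j^2$ there, which gives the third. Diagonalizing $M_S$ yields (2.7). $\square$

## 3. Convergence analysis

We first show that low curvature can be converted into descent. We then apply this to a deterministic and to a randomized method.

### 3.1. Directions of low curvature

A *line search step from $y$ along $v$* chooses $t\in\operatorname{argmin}_{t\in\mathbb R}E(y+tv)$ and returns a point of $\mathcal P(y+tv)$. The function $t\mapsto E(y+tv)$ is continuous, nonnegative and piecewise quadratic with at most $2d$ breakpoints. Its minimum is therefore attained. Given $\nabla G(y)$ and $Mv$, it is found in $\mathcal O(d\log d)$ operations by sorting the breakpoints.

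**Lemma 3.1 (Simultaneous Crossing).** *Let $a,p\in\mathbb R^s$, $p\ne0$, $r\ge1$ and $\|a\|_\infty\le(r-\frac12)\tau$. There are $t\in\mathbb R$ and a nonempty index set $I$ such that*

$$
|a_i+tp_i|\le\frac\tau2\quad(i\in I),\qquad t^2\|p\|^2\le4r^3\log(8r^2s)\,\tau^2|I|.
$$

**Proof.** By scaling, assume $\tau=1$ and $\|p\|=1$. If some $|a_i|\le1/2$, take $t=0$ and $I=\{i\}$.

Otherwise let $W=\{i:p_i^2\ge1/(2s)\}$, so that $\sum_{i\in W}p_i^2\ge1/2$. For $i\in W$ define

$$
J_i=\big\{t:\ |a_i|\le-tp_i\operatorname{sign}(a_i)\le|a_i|+\tfrac12\big\}.
$$

This interval has length $1/(2|p_i|)$. On it, $|a_i+tp_i|\le1/2$ and $1/2\le|t|\le r/|p_i|$. Thus $J_i$ is contained in $\Omega=\{t:1/2\le|t|\le r\sqrt{2s}\}$. Let $I(t)=\{i\in W:t\in J_i\}$. Then

$$
\int_\Omega\frac{|I(t)|}{t^2}\,\frac{dt}{|t|}=\sum_{i\in W}\int_{J_i}\frac{dt}{|t|^3}\ge\sum_{i\in W}\frac{p_i^2}{2r^3}\ge\frac1{4r^3},\qquad \int_\Omega\frac{dt}{|t|}=\log(8r^2s).
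$$

So some $t\in\Omega$ satisfies $|I(t)|/t^2\ge1/(4r^3\log(8r^2s))$. In particular, $I(t)$ is nonempty. $\square$

**Lemma 3.2 (Descent from Low Curvature).** *Let $S=S(y)$ and $0\ne v\in\mathbb R^S$. If*

$$
\langle v,Mv\rangle\le L\|v\|^2/\kappa(y), \tag{3.1}
$$

*then a line search step from $y$ along $v$ lowers $F$ by at least $\lambda/4$. Condition (3.1) holds whenever $v=Q_{T(y)}(M_S/L)u$ with $u\in\mathbb R^S$ and $\|v\|>\|u\|/2$.*

**Proof.** Write $r,s,\kappa,T$ for the values at $y$. The last assertion follows from (2.6), since

$$
\langle v,Mv\rangle\le\frac{L\|u\|^2}{(T+1)^2}\le\frac{4L\|v\|^2}{(T+1)^2}\le\frac{L\|v\|^2}{\kappa}.
$$

For the first assertion, by (2.4) it suffices to find $t$ with $E(y+tv)\le F(y)-\lambda/4$. Normalize $\|v\|=1$, and put $h=\langle v,Mv\rangle$ and $\beta=\langle\nabla G(y),v\rangle$. Then $G(y+tv)=G(y)+\beta t+ht^2/2$.

**Case 1:** $\|\nabla_SG(y)\|\ge L\tau/2$. By (2.4), $E(y)\le F(y)-L\tau^2/8=F(y)-\lambda/4$.

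**Case 2:** $\beta^2>h\lambda/2$. Then $\beta\neq0$, so $h>0$ because $G$ is bounded below. For $t=-\beta/h$, (2.4) gives $E(y+tv)\le F(y)-\beta^2/(2h)\le F(y)-\lambda/4$.

**Case 3:** neither holds. Then $|\beta t|\le\lambda/4+ht^2/2$, so

$$
G(y+tv)\le G(y)+\lambda/4+ht^2\qquad\text{for all }t. \tag{3.2}
$$

The restriction of $w(y+tv)$ to $S$ is $a+tp$, where

$$
a=y-\nabla_SG(y)/L,\qquad p=v-M_Sv/L.
$$

We have $\|a\|_\infty\le\|y\|_\infty+\tau/2=(r-\frac12)\tau$. Also $\|p\|\ge\langle p,v\rangle\ge1-1/\kappa$ and $\kappa\ge40\log8$, so $\|p\|^2\ge4/5$. Take $t$ and $I$ from Lemma 3.1. Since $4r^3\log(8r^2s)=\kappa/10$,

$$
ht^2\le\frac L\kappa\cdot\frac54\cdot\frac\kappa{10}\tau^2|I|=\frac\lambda4|I|.
$$

Each $i\in I$ contributes at most $\lambda/4$ to the sum in (2.4), and every other $i\in S$ at most $\lambda$. Together with (3.2), this gives

$$
E(y+tv)\le F(y)+\frac\lambda4+\frac\lambda4|I|-\frac{3\lambda}4|I|\le F(y)-\frac\lambda4.\qquad\square
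$$

### 3.2. Linear convergence of the PAIHT method with line search

**Algorithm 1** (PAIHT with restarted extrapolation and line search)

**Input:** $y^0\in\mathbb R^d$. For $k=0,1,2,\dots$:

1. Put $x^k=x(y^k)$, $S=S(y^k)$ and $z_0=y^k$.
2. Run (2.5) until $\|g_j\|\le\|g_0\|/2$ or $j=T(y^k)$.
3. If $\|g_j\|\le\|g_0\|/2$, take $y^{k+1}\in\mathcal P(z_j)$.
4. Otherwise obtain $y^{k+1}$ by a line search step from $y^k$ along $g_j$.

Iteration $k$ costs at most $T(y^k)+2$ solves. We call it *regular* if it uses step 3 and $S(y^{k+1})=S(y^k)$, and *exceptional* otherwise. Put

$$
F_0=F(y^0),\qquad N=\frac{F_0}{\theta\lambda}.
$$

For the starting point $y^0=0$ used in [1], $F_0\le\|b\|^2/2$.

**Theorem 3.1.** *Let $\mathcal A$, $b$ and $y^0$ be arbitrary. The sequence $\{(x^k,y^k)\}$ generated by Algorithm 1 converges to a local minimizer $(x^*,y^*)$ of (1.1) with $y^*\in\mathcal P(y^*)$. In particular, $T:=\sup_kT(y^k)$ is finite. Moreover:*

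1. *At most $N$ iterations are exceptional.*
2. *If all iterations from $k_0$ on are regular, then for $k\ge k_0$ we have $S(y^k)=S(y^*)$ and*
$$
\|x^k-x^*\|\le\|y^k-y^*\|\le(4T^2+1)\,2^{-(k-k_0)}\|y^{k_0}-y^*\|. \tag{3.3}
$$
*The error after $K$ solves is $\mathcal O(2^{-K/(T(y^*)+3)})$ as $K\to\infty$.*
3. *Let $0<\varepsilon<\sqrt{2F_0/L}$. Within*
$$
(N+1)(T+2)\Big\lceil\log_2\frac{\sqrt{2F_0/L}}\varepsilon\Big\rceil
$$
*solves from the start, the algorithm finds $z$ and $u\in\mathcal P(z)$ with $\|u-z\|\le\varepsilon$.*

**Proof.** Suppose step 3 is used. By (2.7), $G(z_j)+\lambda|S|\le F(y^k)$. Lemma 2.1 shows that $F$ does not increase, and that it drops by at least $\theta\lambda$ if the support changes. If step 4 is used, Lemma 3.2 applies with $u=g_0$, and $F$ drops by at least $\lambda/4\ge\theta\lambda$. Since $F\ge0$, item 1 follows.

Write $g^k=\nabla_{S(y^k)}G(y^k)$. In a regular iteration, $y^{k+1}=z_j-g_j/L$ and $g^{k+1}=(\mathcal I-M_S/L)g_j$. With (2.7) this gives

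$$
\|g^{k+1}\|\le L\|y^{k+1}-z_j\|\le\tfrac12\|g^k\|, \tag{3.4}
$$

$$
y^{k+1}-y^k\in\operatorname{range}M_S,\qquad \|y^{k+1}-y^k\|\le\big(2T(y^k)^2+\tfrac12\big)\|g^k\|/L. \tag{3.5}
$$

Let $k_0$ be as in item 2 and $S=S(y^{k_0})$. By (3.4), $g^k\to0$. For $k\ge k_0$, the vector $y^k-y^{k_0}$ lies in the range of $M_S$, and $M_S(y^k-y^{k_0})=g^k-g^{k_0}$. Since $M_S$ is invertible on its range, $y^k$ converges to some $y^*$ with $\nabla_SG(y^*)=0$. Then $x^k\to x^*=x(y^*)$.

The nonzero entries of $y^k$, $k\geq1$, have modulus at least $\tau$, so $S(y^*)=S$. By (3.4), the points $z_j$ used in step 3 also converge to $y^*$. As the graph of $\mathcal P$ is closed, $y^*\in\mathcal P(y^*)$, and so $(x^*,y^*)$ is a local minimizer.

Summing (3.5) and using (3.4), we obtain for $k\ge k_0$

$$
\|y^k-y^*\|\le(4T^2+1)\frac{\|g^k\|}L\le(4T^2+1)2^{-(k-k_0)}\frac{\|g^{k_0}\|}L.
$$

Since $g^{k_0}=M_S(y^{k_0}-y^*)$, (3.3) follows from (2.2). Furthermore $\kappa(y^k)\to\kappa(y^*)$, so $T(y^k)\le T(y^*)+1$ for large $k$. Each such iteration costs at most $T(y^*)+3$ solves. This proves item 2.

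For item 3, let $\ell$ be the rounded logarithm in the statement. Divide the first $(\lfloor N\rfloor+1)\ell$ iterations into blocks of length $\ell$. By item 1, some block contains only regular iterations. At its start, $\|g^k\|/L\le\sqrt{2F_0/L}$ by (2.2). By (3.4), its last iteration satisfies $\|y^{k+1}-z_j\|\le2^{-\ell}\sqrt{2F_0/L}\le\varepsilon$. $\square$

**Remark 3.1.** By (2.1) and (2.3), $y^*$ agrees with $\mathcal D^\top x^*$ on its support. If the columns of $\mathcal D$ have $l_1$-norm at most $1$, then $r(y^*)\le1+\|x^*\|_\infty/\tau$. The rate is then controlled by the pixel range of the restored image, the threshold and $\log d$.

The number $T(y^k)$ is only a cap. If $\mu_S$ is the smallest positive eigenvalue of $M_S$, then (2.6) shows that step 2 also stops once $j+1\ge2\sqrt{L/\mu_S}$. So the usual accelerated rate is retained on well conditioned supports.

### 3.3. An explicit identification time

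Like [1, Theorem 3.1], Theorem 3.1 gives no bound on $k_0$. A direction of low curvature may be barely present in the gradient, and a coefficient may cross the threshold very late. We detect such directions with a random starting vector, as in Dixon's eigenvalue estimate [13]. Late crossings are absorbed by the margin between the parameters $\alpha$ and $2\alpha$.

Assume $F_0\ge\lambda$, since otherwise all iterates vanish. For $\delta\in(0,1)$ put $\ell_1=\lceil\log_{3/2}((N+1)^{3/2}/\delta)\rceil$.

**Algorithm 2** (Randomized identification)

1. Run Algorithm 1 until a regular iteration produces $y\in\mathcal P(z)$ with
$$
\|y-z\|\le\frac{\theta\tau}{8T(y)^2}. \tag{3.6}
$$
Put $S=S(y)$. If $S$ is empty, go to step 4.
2. Draw $u_0$ uniformly from the unit sphere of $\mathbb R^S$. Compute $u_i=Q_{T(y)}(M_S/L)u_{i-1}$ for $i=1,\dots,\ell_1$.
3. If $\|u_i\|>\|u_{i-1}\|/2$ for some $i$, take a line search step from $y$ along $u_i$ and return to step 1 with the new point.
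4. Otherwise keep $S$ fixed and put $\tilde y^0=y$. For $i\ge0$, obtain $\tilde y^{i+1}$ by $6T(y)$ steps of (2.5) started at $\tilde y^i$.

**Theorem 3.2.** *Let $\mathcal A$, $b$ and $y^0$ be arbitrary with $F_0\ge\lambda$. Algorithm 2 always reaches step 4. If $T$ is the largest value of $T(\cdot)$ at the iterates $y^k$ up to that time, it does so within*

$$
(N+1)(T+2)\big(\ell_1+\lceil\log_2(8T^2N)\rceil\big)=\mathcal O\Big(NT\log\frac{NT}\delta\Big) \tag{3.7}
$$

*solves. With probability at least $1-\delta$, the points $\tilde y^i$ converge to a fixed point $y^*$ of (1.2) with $d_k\equiv2\alpha$, and for all $i\ge0$,*

$$
S(\tilde y^i)=S(y^*),\qquad \|x(\tilde y^i)-x(y^*)\|\le\|\tilde y^i-y^*\|\le\theta\tau\,2^{-i}. \tag{3.8}
$$

**Proof.** Call an exceptional iteration, or a line search in step 3, a *drop*. By Lemmas 2.1 and 3.2, each drop lowers $F$ by at least $\theta\lambda$. So there are at most $N$ drops, and step 2 is executed at most $N+1$ times. An infinite run of regular iterations would converge, as in the proof of Theorem 3.1, and would then meet (3.6) by (3.4). Hence step 4 is reached.

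Let $\ell_2=\lceil\log_2(8T^2N)\rceil$. After $\ell_2$ consecutive regular iterations, (2.2) and (3.4) give

$$
\|y-z\|\le\frac{\tau\sqrt{F_0/\lambda}}{8T^2N}\le\frac{\theta\tau}{8T^2},
$$

so (3.6) holds. The run before step 4 therefore has at most $N+1$ phases. Each consists of at most $\ell_2$ regular iterations, followed by either one exceptional iteration or one execution of steps 2–3. The latter costs at most $\ell_1T+2$ solves. This proves (3.7).

Consider one execution of step 2, conditionally on the past, and write $T_y=T(y)$. Suppose $M_S/L$ has a unit eigenvector $e$ with eigenvalue $t\le1/(8T_y^2)$. By (2.6), $Q_{T_y}(t)\ge3/4$. If the test in step 3 fails for every $i$, then

$$
(3/4)^{\ell_1}|\langle u_0,e\rangle|\le\|u_{\ell_1}\|\le2^{-\ell_1}.
$$

A uniform unit vector in $\mathbb R^s$ satisfies the standard bound $\Pr(|\langle u_0,e\rangle|\le\xi)\le\xi\sqrt s$. Here $s\le F_0/\lambda\le N$, so the event above has probability at most $(2/3)^{\ell_1}\sqrt N\le\delta/(N+1)$. By a union bound, with probability at least $1-\delta$ the final set $S$ is empty or satisfies

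$$
M_S\succeq\frac L{8T_y^2}\mathcal I. \tag{3.9}
$$

If $S$ is empty, then $y=z=0$ satisfies (2.3), also with $\alpha$ replaced by $2\alpha$, and the claims are clear. Assume (3.9), and let $y^*$ be the minimizer of $G$ on $\mathbb R^S$. Since $y=z-\nabla_SG(z)/L$, (3.6) gives

$$
\|y-y^*\|\le\|z-y^*\|\le8T_y^2\|y-z\|\le\theta\tau.
$$

From $y\in\mathcal P(z)$ we know that $|y_i|\ge\tau$ on $S$ and $|\nabla_iG(z)|\le L\tau$ off $S$. Therefore

$$
|y_i^*|\ge(1-\theta)\tau\quad(i\in S),\qquad |\nabla_iG(y^*)|\le(1+\theta)L\tau\quad(i\notin S).
$$

Replacing $\alpha$ by $2\alpha$ divides $\tau$ by $\sqrt{1+4\theta}$ and multiplies $L\tau$ by $\sqrt{1+4\theta}$. For $0<\theta<1/4$ we have $(1-\theta)^2(1+4\theta)\ge1$ and $(1+\theta)^2\le1+4\theta$. So $y^*$ satisfies (2.3) for the parameter $2\alpha$.

Finally, (2.6) and (3.9) give $\|Q_{6T_y}(M_S/L)\|\le\sqrt8\,T_y/(6T_y+1)<1/2$. This proves the error bound in (3.8). The supports agree because $\theta\tau<(1-\theta)\tau$. $\square$

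## 4. Lower bounds

In this section $\mathcal D=\mathcal I$ and $\alpha\le\eta$, so that $L\le2\eta$. Every function

$$
G(y)=\tfrac12\langle y-y^*,M(y-y^*)\rangle,\qquad 0\prec M\prec\eta\mathcal I, \tag{4.1}
$$

comes from (1.1) with an invertible $\mathcal A$. Indeed, by (2.1) we may take $\mathcal A=(\eta M(\eta\mathcal I-M)^{-1})^{1/2}$ and $b=\mathcal Ay^*$.

We first show that the original scheme has no rate of the kind proved above.

**Example 4.1.** Let $n=2$ and $y^*=(10\tau,8\tau)$. Let $M$ have the eigenvalue $\eta/2$ on $(1,1)$ and $\mu\in(0,\eta/2)$ on $(1,-1)$. From $y^0=0$, the scheme (1.2) produces

$$
y^k=9\tau\Big(1-\Big(1-\frac\eta{2L}\Big)^k\Big)(1,1)+\tau\Big(1-\Big(1-\frac\mu L\Big)^k\Big)(1,-1),
$$

because for $k\ge1$ both entries are at least $5\tau/4$ and thresholding never acts. Here $r(y^k)\le11$, $s(y^k)\le2$ and $F_0\le82\lambda$. Yet $\|y^k-y^*\|\ge\sqrt2\,\tau(1-\mu/L)^k$, and $\mu$ can be arbitrarily small.

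Next we consider arbitrary deterministic methods. Such a method knows the parameters and $y^0$. It learns about $\mathcal A$ and $b$ only by choosing points $y$ adaptively and receiving $x(y)$ and $G(y)$. The proof below embeds the classical hard quadratic and resisting oracle of Nemirovski–Yudin and Nesterov [14,15] in a model where removing coefficients is never profitable.

**Theorem 4.1.** *Let $\alpha\le\eta$, let $\varrho,\sigma,k$ be positive integers, and put $n=(k+1)\varrho(4^\sigma-1)$ and $\mathcal D=\mathcal I$. There is $y^0\in\mathbb R^n$ with the following property. For every deterministic method that makes $k$ solves and returns $\hat y$, there are an invertible $\mathcal A$ and a vector $b$ such that:*

1. *Every point of $\{y:F(y)\le F(y^0)\}$ has full support and satisfies $r(y)\le16\varrho+2$. This set contains exactly one local minimizer $y^*$ of $F$, and $y^*\ne y^0$.*
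2. *The output satisfies*
$$
\|\hat y-y^*\|\ge\frac1{\sqrt2}\exp\Big(-\frac{2(k+1)}{\sqrt{\varrho^3\sigma}}\Big)\|y^0-y^*\|.
$$

**Proof.** Put $\mu=1/(3\varrho^3\sigma)$.

**Step 1: a direction with few simultaneous crossings.** Let $\Lambda$ be the set of integer triples $(l,i,j)$ with $\varrho<l\le2\varrho$, $0\le i<\sigma$ and $1\le j\le4^i$. Define $a,v\in\mathbb R^\Lambda$ by

$$
a_{lij}=8\tau l,\qquad v_{lij}=2^{-i}/\sqrt{\varrho\sigma}.
$$

Then $|\Lambda|=\varrho(4^\sigma-1)/3$ and $\|v\|=1$. We claim that for all $t\in\mathbb R$,

$$
\#\{\iota\in\Lambda:|a_\iota+tv_\iota|<4\tau\}\le\frac{\mu t^2}{16\tau^2}. \tag{4.2}
$$

For fixed $(i,j)$, at most one $l$ is counted. If one is, then $|t|2^{-i}/\sqrt{\varrho\sigma}\ge8\tau\varrho$, that is, $4^i\le t^2/(64\tau^2\varrho^3\sigma)$. The sum of $4^i$ over such $i$ is at most $4/3$ of this bound, which proves (4.2).

**Step 2: the embedding.** Identify $\mathbb R^n$ with the $|\Lambda|\times(3k+3)$ matrices, and let $y^0=a\mathbf 1^\top$. Every $y$ has a unique decomposition

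$$
y=y^0+vc^\top+Z,\qquad c\in\mathbb R^{3k+3},\quad Z^\top v=0.
$$

Let $B$ be symmetric with $\mu\mathcal I\preceq B\preceq\mathcal I$, and let $\|c^*\|=\sqrt\mu\,\tau/2$. Define

$$
\phi(c)=\tfrac12\langle c-c^*,B(c-c^*)\rangle,\qquad G(y)=\frac\eta2\Big(\phi(c)+\frac12\|Z\|^2\Big).
$$

This has the form (4.1) with $y^*=y^0+vc^{*\top}$. We verify item 1 for all such $B$ and $c^*$.

Suppose $y$ has $n_0$ zero entries. At a zero entry $(\iota,j)$, either $|a_\iota+c_jv_\iota|<4\tau$ or $|Z_{\iota j}|\ge4\tau$. By (4.2),

$$
16\tau^2n_0\le\mu\|c\|^2+\|Z\|^2.
$$

Also $\phi(c)-\phi(0)\ge\frac14\langle c,Bc\rangle-\langle c^*,Bc^*\rangle$. Since $\lambda\le\eta\tau^2\le2\lambda$,

$$
G(y)-G(y^0)\ge\frac\eta8\big(\mu\|c\|^2+\|Z\|^2\big)-\frac\eta2\|c^*\|^2\ge2\lambda n_0-\frac\lambda4.
$$

Thus $F(y)-F(y^0)\ge\lambda n_0-\lambda/4$, and $F(y)\le F(y^0)$ forces $n_0=0$.

In that case $G(y)\le G(y^0)$, so $\mu\|y-y^*\|^2\le\|c^*\|^2$. It follows that $\|y-y^*\|\le\tau/2$ and $\|y-y^0\|\le\tau$, whence $r(y)\le16\varrho+2$. A local minimizer of $F$ with full support is a critical point of $G$, so it equals $y^*$. Conversely, $y^*$ lies in the sublevel set and minimizes $F$ there. This proves item 1.

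**Step 3: the choice of $B$ and $c^*$.** Let $q=(1-\sqrt\mu)/(1+\sqrt\mu)$. Let $C$ be the tridiagonal matrix of order $2k+2$ with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-q)$. By Gershgorin's theorem, $0\preceq C\preceq4\mathcal I$. Put

$$
B_0=\mu\mathcal I+\frac{1-\mu}4C,\qquad f=\nu(q,q^2,\dots,q^{2k+2})^\top,
$$

with $\nu>0$ chosen so that $\|f\|=\sqrt\mu\,\tau/2$. The identity $q+q^{-1}-2=4\mu/(1-\mu)$ gives $B_0f=\frac{\nu(1-\mu)}4e_1$.

For a matrix $U$ with orthonormal columns $u_1,\dots,u_{2k+2}\in\mathbb R^{3k+3}$, set $B=\mathcal I+U(B_0-\mathcal I)U^\top$ and $c^*=Uf$. These satisfy the requirements of Step 2, and

$$
\phi(c)=\tfrac12\langle c,Bc\rangle-\frac{\nu(1-\mu)}4\langle u_1,c\rangle+\tfrac12\langle f,B_0f\rangle.
$$

Since $x(y)=y-\nabla G(y)/\eta$, the answer to a query $y$ is determined by $y$, $\phi(c)$ and $\nabla\phi(c)$.

Choose $u_1$ arbitrarily. When the $j$th query arrives, with component $c^j$, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to $c^1,\dots,c^j$. After the output, with component $\hat c$, choose the remaining columns $u_{k+2},\dots,u_{2k+2}$ orthogonal also to $c^1,\dots,c^k,\hat c$. The dimension $3k+3$ permits these choices.

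Now $U^\top c^j$ is supported on its first $j$ entries, and $B_0$ is tridiagonal. Hence the $j$th answer depends only on $u_1,\dots,u_{j+1}$, and all answers are consistent with the final $U$. Therefore

$$
\|\hat y-y^*\|^2\ge\|\hat c-c^*\|^2\ge\nu^2\sum_{i=k+2}^{2k+2}q^{2i}\ge\tfrac12q^{2(k+1)}\|c^*\|^2.
$$

Here $\|c^*\|=\|y^0-y^*\|$. Since $\mu\le1/3$, we have $q\ge e^{-3\sqrt\mu}\ge\exp(-2/\sqrt{\varrho^3\sigma})$. This proves item 2. $\square$

To compare the bounds, take $\sigma$ so large that $4^\sigma\ge(k+1)\varrho$. Then $3^\sigma\le n\le16^\sigma$. On the sublevel set, $r(y)$ is of order $\varrho$ and $T(y)$ is of order $\sqrt{\varrho^3\sigma}$, with absolute constants. Algorithm 1 has no exceptional iteration on these instances, because the support cannot change and $F(y^0)-F(y^*)<\lambda/4$. By (3.3), its relative error after $k$ solves is at most

$$
(4T^2+1)\,2^{-\lfloor k/(T+2)\rfloor}.
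$$

Any descent method that converges to a local minimizer has the same limit $y^*$. By Theorem 4.1, no deterministic method guarantees a relative error below $2^{-1/2}e^{-C_0(k+1)/T}$, where $C_0$ is an absolute constant. Thus both the power $r^{3/2}$ and the factor $\sqrt{\log s}$ in the exponent are necessary.

## 5. Conclusions

With restarted extrapolation and a line search, the PAIHT method converges linearly for every blur operator. The condition number in the usual accelerated rate is replaced by a quantity of order $r^3\log(2rs)$. In high dimension this order is optimal in the worst case for deterministic methods based on solves. A random test makes the identification time explicit as well.

The dynamic range in these bounds is that of the computed iterates. It is finite and observable, but we have not bounded it in advance. We also have not shown that the factor $N$ in the global counts is optimal, or that Theorem 4.1 extends to randomized methods; the lower bounds for linear systems in [16] may help with the latter. The constants were not optimized, and the algorithms remain to be tested numerically.
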